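# The Exact Minimax Constant for Classification with General Kernels under Bounded Noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study binary classification from $m$ samples when the regression function satisfies $|f_\rho|\ge h$ and $f_\rho=L_K\varphi$, where $K$ is a general symmetric kernel, $|K|\le1$ and $\|\varphi\|_{2,\rho_X}\le R$. For fixed $0<h<1$ and $R\ge h$, the minimax expected excess misclassification error, in the worst case over kernels, is
$$\Big(\Big\lfloor\frac{(R-h)^2}{4h^2}\Big\rfloor+o(1)\Big)\frac{\log m}{m\log\frac{1+h}{1-h}}.$$
The optimal constant is thus a step function of $R$, and the logarithm is needed exactly when $R\ge3h$. The same formula holds for half-spaces of margin $h/R$ in the unit ball of $\ell_2$, under the same noise condition. With a suitable parameter, the $l_2$ coefficient regularized classifier satisfies the upper bound with $R^2/(4h^2)$ in place of the integer part.

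**Keywords:** Coefficient regularization, general kernels, bounded noise, margin, exact minimax constant

## 1 Introduction

In this paper we determine the best kernel-independent error bound, including its constant, for classification with general kernels and bounded label noise.

We begin with the setting. Let $X$ be an infinite compact metric space and $\rho$ a distribution on $X\times\{-1,1\}$ with marginal $\rho_X$. The regression function is $f_\rho(x)=E(y|x)$ and the Bayes rule is $f_c=\operatorname{sgn}f_\rho$. For a classifier $f$, put $\mathcal R(f)=\mathrm{Prob}\{f(x)\ne y\}$ and
$$e(f)=\mathcal R(f)-\mathcal R(f_c)=\int_{\{f\ne f_c\}}|f_\rho|\,d\rho_X .$$

By a *general kernel* we mean a continuous symmetric function $K:X\times X\to[-1,1]$, not necessarily positive definite. Given an independent sample $z=((x_i,y_i))_{i=1}^m$, write $f_\alpha=\sum_j\alpha_jK(\cdot,x_j)$. The coefficient regularized estimator is $f_z=f_{\alpha_z}$, where
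$$\alpha_z=\arg\min_{\alpha\in\mathbb R^m}\Big(\frac1m\sum_{i=1}^m(y_i-f_\alpha(x_i))^2+\lambda m\|\alpha\|_2^2\Big).\tag{1}$$

Sheng, Ye and Yu [1] consider (1) under the assumption
$$f_\rho=L_K\varphi=\int_XK(\cdot,t)\varphi(t)\,d\rho_X(t),\qquad\|\varphi\|_{2,\rho_X}\le R,\tag{2}$$
with no capacity condition on $K$. They state the rate $m^{-1/6}$ for $\|f_z-f_\rho\|_{2,\rho_X}$ and transfer it to $e(\operatorname{sgn}f_z)$. Further regression bounds for (1) are given in [2,3]. We ask how far the classification bound can be improved, by any algorithm, under the bounded noise condition
$$|f_\rho|\ge h\quad\rho_X\text{-almost everywhere},\qquad0<h<1.\tag{3}$$
Under (3) one has $e(\operatorname{sgn}f)\le\|f-f_\rho\|^2_{2,\rho_X}/h$, so the regression rate of [1] would give $m^{-1/3}$.

More is known from the theory of VC classes. Massart and Nédélec [4] proved bounds of order $(\log m)/m$ under (3), and showed that the logarithm is necessary for sufficiently rich classes. Zhivotovskiy and Hanneke [5] refined these bounds through local entropy. These results leave constant factors undetermined.

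Conditions (2) and (3) imply that $f_c$ is a half-space of margin $\gamma=h/R$ for the features $K(x,\cdot)\in L_2(\rho_X)$. For half-spaces of margin $\gamma$ with a constant noise rate, the sample complexity for accuracy $\varepsilon$ is known to be $1/(\gamma^2\varepsilon)$ up to logarithmic factors, see [6]. An exact constant was obtained by Kontorovich and Pinelis [7] for a different problem, agnostic learning of all classifiers on a finite set. To our knowledge, the exact constant under (3) has not been determined either for (2) or for half-spaces with a margin.

Let $\mathcal P_K(h,R)$ be the set of distributions satisfying (2) and (3). Define
$$\mathcal M_m(h,R)=\sup_K\ \inf_{\hat f}\ \sup_{\rho\in\mathcal P_K(h,R)}E\,e(\hat f).$$
Here $K$ ranges over general kernels. The infimum is over all learning rules based on $m$ samples; they may be randomized and may use $K$, $h$ and $R$. Put
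$$\mu=\log\frac{1+h}{1-h},\qquad J(\gamma)=\Big\lfloor\Big(\frac{1-\gamma}{2\gamma}\Big)^2\Big\rfloor .$$
Thus $J(\gamma)$ is the largest integer $J$ with $\gamma(1+2\sqrt J)\le1$.

**Theorem 1.1.** Fix $0<h<1$ and $R\ge h$. Then
$$\lim_{m\to\infty}\frac m{\log m}\,\mathcal M_m(h,R)=\frac{J(h/R)}{\mu}.\tag{4}$$
If $R<3h$, then $\mathcal M_m(h,R)=O(1/m)$.

The proof also settles the half-space problem, in which $f_\rho$ need not be linear. Let $\mathcal Q(h,\gamma)$ consist of the distributions with inputs in the unit ball of $\ell_2$ which satisfy (3) and for which some $\theta$ with $\|\theta\|\le1$ has $f_c(x)\langle\theta,x\rangle\ge\gamma$ almost surely.

**Theorem 1.2.** Fix $0<h<1$ and $0<\gamma\le1$. Then
$$\lim_{m\to\infty}\frac m{\log m}\,\inf_{\hat f}\sup_{\rho\in\mathcal Q(h,\gamma)}E\,e(\hat f)=\frac{J(\gamma)}\mu.\tag{5}$$
The limit is unchanged if one requires $|f_\rho|=h$ almost everywhere. If $\gamma>1/3$, the minimax error is $O(1/m)$.

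The first jump, at $\gamma=1/3$, reflects the result of Forster, Schmitt, Simon and Suttorp [8] that the singletons of an $n$-point set have optimal margin $n/(3n-4)$. The main new ingredient is Lemma 2.2, which bounds the number of small sets that can be cut off with margin $\gamma$, with the sharp exponent $J(\gamma)$. In Section 3 we compare scheme (1) with the limit (4).

## 2 Proof of main results

Write $J=J(\gamma)$, with $\gamma=h/R$ in the kernel problem. Constants $C$ depend only on $h$ and $\gamma$.

Let $u_1,\dots,u_n$ lie in the unit ball of $\ell_2$. Call $S\subset\{1,\dots,n\}$ *separated* if there is $\theta$ with $\|\theta\|\le1$ such that
$$\langle\theta,u_i\rangle\le-\gamma\quad(i\in S),\qquad\langle\theta,u_i\rangle\ge\gamma\quad(i\notin S).$$

**Lemma 2.1.** Let $l\ge1$ and $Q>0$. Let $\mathcal T$ be a nonempty family of $l$-element sets, each contained in a separated set of size at most $s$. Suppose every $(l-1)$-element subset of a member of $\mathcal T$ lies in more than $Q$ members. Then
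$$\gamma-\frac{2s}Q\le\frac1{1+2\sqrt l}.\tag{6}$$

**Proof.** Below, $A$ ranges over the $(l-1)$-element subsets of members of $\mathcal T$. Let $p_A$ be the mean of the vectors $u_i$ with $A\cup\{i\}\in\mathcal T$. Define vector-valued functions on $\mathcal T$ by
$$F(T)=\sum_{i\in T}u_i,\qquad P(T)=\sum_{A\subset T}p_A .$$
Let $\Delta_A$ be the orthogonal projection of $\mathbb R^{\mathcal T}$ onto the functions that are supported on $\{T:T\supset A\}$ and have sum zero. Put $\Delta=\sum_A\Delta_A$. This matrix is positive semidefinite and annihilates constants. We let it act on vector-valued functions coordinatewise.

Since $(\Delta_AF)(A\cup\{i\})=u_i-p_A$, we have $\Delta F=F-P$. Moreover,
$$\begin{aligned}\sum_T\|(\Delta^{1/2}F)(T)\|^2&=\sum_A\ \sum_{i:A\cup\{i\}\in\mathcal T}\big(\|u_i\|^2-\|p_A\|^2\big)\\&\le\sum_T\Big(l-\frac1l\|P(T)\|^2\Big),\end{aligned}\tag{7}$$
by the Cauchy–Schwarz inequality. Let $\bar P$ be the mean of $P$ over $\mathcal T$, and set
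$$V=l^{-1/2}\bar P-\Delta^{1/2}F .$$
Constants are orthogonal to the range of $\Delta^{1/2}$. Hence (7) gives $\sum_T\|V(T)\|^2\le l|\mathcal T|$, and we can fix $T_0$ with $\|V(T_0)\|\le\sqrt l$.

We next show that $M=(I+\Delta^{1/2})^{-1}$ is a stochastic matrix. The matrix $W=I-\Delta/l$ is symmetric and stochastic. On $[-1,1]$ we have $\sqrt{1-t}=1-\sum_{r\ge1}a_rt^r$, with $a_r\ge0$ and $\sum_ra_r=1$. Thus $\Delta^{1/2}=\sqrt l\,(I-W_1)$, where $W_1=\sum_ra_rW^r$ is stochastic. Therefore
$$M=\frac1{1+\sqrt l}\sum_{r\ge0}\Big(\frac{\sqrt l}{1+\sqrt l}\Big)^rW_1^r$$
is stochastic too. Since $MP=M(I-\Delta)F=F-\Delta^{1/2}F$, we obtain
$$V=l^{-1/2}\bar P+MP-F.\tag{8}$$

Let $\theta$ separate a set of size at most $s$ containing $T_0$, and put $\gamma_1=\gamma-2s/Q$. Each $p_A$ is an average over more than $Q$ indices, and at most $s$ of them have $\langle\theta,u_i\rangle<\gamma$. So $\langle\theta,p_A\rangle\ge\gamma_1$ for every $A$, and $\langle\theta,P(T)\rangle\ge l\gamma_1$ for every $T$. Both $\bar P$ and $(MP)(T_0)$ are convex combinations of the vectors $P(T)$. Also $\langle\theta,F(T_0)\rangle\le-l\gamma$. By (8),
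$$\sqrt l\ge\langle\theta,V(T_0)\rangle\ge(\sqrt l+2l)\gamma_1,$$
which is (6). □

**Lemma 2.2.** For every integer $s\ge0$, there are at most $(s+2)^{C_1}(n+1)^J$ separated sets of size at most $s$, where $C_1$ depends only on $\gamma$.

**Proof.** Let $N_l$ count the $l$-element sets contained in some separated set of size at most $s$. Put
$$\delta=\gamma-\frac1{1+2\sqrt{J+1}}>0,\qquad Q=\frac{2(s+1)}\delta .$$
We claim that $N_l\le QN_{l-1}$ for $l>J$. Suppose not, and start with all $N_l$ sets. Whenever an $(l-1)$-element set lies in at least one but at most $Q$ of the remaining sets, delete those sets. Each $(l-1)$-element set is used at most once, so a nonempty family survives. It satisfies the hypotheses of Lemma 2.1, and (6) contradicts the choice of $Q$. This proves the claim. Hence $N_l\le Q^l(n+1)^J$ for all $l$.

We now encode a separated set $S$ with $|S|\le s$ by a run of the perceptron. Start with $v=0$, and at each step let $U=\{i:\langle v,u_i\rangle\le0\}$.

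- If $U\not\subset S$, take the least $i\in U\setminus S$ and replace $v$ by $v+u_i$. Record the rank of $i$ in $U$, which is at most $s+1$.
- If $U\subsetneq S$, take $i\in S\setminus U$ and replace $v$ by $v-u_i$. Record $i$ itself.
- If $U=S$, stop.

As in Novikoff's argument [9], each update increases $\langle\theta,v\rangle$ by at least $\gamma$ and $\|v\|^2$ by at most $1$. So there are at most $D=\lfloor\gamma^{-2}\rfloor$ updates. The record determines the run, and hence $S$.

The indices recorded in steps of the second kind form a subset of $S$ of size at most $D$. Given that subset, there are at most $(s+D+2)^D$ records. The number of sets $S$ is therefore at most $(s+D+2)^D\sum_{l\le D}N_l$, and the lemma follows. □

To turn this count into a learning rule we use a logarithmic loss. For $g$ with values in $[-1,1]$, put
$$\mathcal L(g)=\int\log\frac{1+hyf_c(x)}{1+hyg(x)}\,d\rho=\int\ell_g\,d\rho_X .$$
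Differentiation in $g(x)$ shows that the conditional expectation $\ell_g$ is
$$\ell_g(x)=\int_{f_c(x)g(x)}^1\frac{h(|f_\rho(x)|-ht)}{1-h^2t^2}\,dt .$$
By (3) the integrand is at least $h^2(1-t)$. Thus
$$\ell_g\ge\frac{h^2}2(1-f_cg)^2.\tag{9}$$
For $0<\tau\le1$, integrating over $[-\tau,\tau]$ alone gives
$$\ell_g\ge|f_\rho|\log\frac{1+h\tau}{1-h\tau}\qquad\text{wherever }f_cg\le-\tau.\tag{10}$$
For a classifier $f$, write $d(f)=\rho_X\{f\ne f_c\}$. Then $\mathcal L(f)=\mu e(f)\le\mu d(f)$. Also, (9) gives $d(\operatorname{sgn}g)\le2\mathcal L(g)/h^2$.

The next lemma combines Lemma 2.2 with the voted perceptron [10] and the progressive mixture rule, see [11].

**Lemma 2.3.** From a given classifier $f_0$ and $n+n'$ samples one can construct a function $g$ with values in $[-1,1]$ such that, for every $\rho\in\mathcal Q(h,\gamma)$,
$$E\mathcal L(g)\le\frac C{n+1}+\frac{J\log(n+1)+C\log(2+n\,d(f_0))}{n'+1}.\tag{11}$$

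**Proof.** Let $t_1,\dots,t_n$ be the first $n$ inputs and put $u_i=f_0(t_i)t_i$. The unknown set $S^*=\{i:f_0(t_i)\ne f_c(t_i)\}$ is almost surely separated, and $E|S^*|=n\,d(f_0)$.

For each separated $S$, give $t_i$ the label $\sigma_i=-f_0(t_i)$ if $i\in S$, and $\sigma_i=f_0(t_i)$ otherwise. Put $v_0=0$. Let $v_i=v_{i-1}+\sigma_it_i$ if $\sigma_i\langle v_{i-1},t_i\rangle\le0$, and $v_i=v_{i-1}$ otherwise. Let $c_S$ be the majority vote of the classifiers $\operatorname{sgn}\langle v_i,\cdot\rangle$, $0\le i\le n$.

For $S=S^*$ the labels are $f_c(t_i)$. This run makes at most $\gamma^{-2}$ mistakes, even if it is extended by one more independent point. Hence $\sum_{i=0}^nE\,d(\operatorname{sgn}\langle v_i,\cdot\rangle)\le\gamma^{-2}$. The vote errs only where at least half of the voters do, so
$$E\,d(c_{S^*})\le\frac2{\gamma^2(n+1)}.\tag{12}$$

Give the separated sets prior probabilities $\pi(S)$ proportional to $(|S|+2)^{-C_1-2}$. By Lemma 2.2 the normalizing sum is at most $(n+1)^J$. Jensen's inequality yields
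$$E\log\frac1{\pi(S^*)}\le J\log(n+1)+C\log(2+n\,d(f_0)).\tag{13}$$

Denote the remaining samples by $(x_r,y_r)$, $r\le n'$. Define probabilities $\pi_i$ and functions $g_i$, $g$ by
$$\pi_i(S)\propto\pi(S)\prod_{r\le i}(1+hy_rc_S(x_r)),\qquad g_i=\sum_S\pi_i(S)c_S,\qquad g=\frac1{n'+1}\sum_{i=0}^{n'}g_i .$$
With one extra independent sample, used only in the analysis, the following product telescopes:
$$\prod_{i=0}^{n'}\big(1+hy_{i+1}g_i(x_{i+1})\big)=\sum_S\pi(S)\prod_{r=1}^{n'+1}\big(1+hy_rc_S(x_r)\big).$$
Keep only the term $S^*$, and take logarithms and expectations. Since $\mathcal L$ is convex,
$$E\mathcal L(g)\le E\mathcal L(c_{S^*})+\frac{E\log(1/\pi(S^*))}{n'+1}.$$
Now (12) and (13) give (11). □

We turn to the example for the lower bound. The kernel must be symmetric, and at the jumps of $J$ there is no slack in (2). We therefore construct a marginal under which certain centered kernel sections are exactly orthogonal.

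**Lemma 2.4.** Suppose $J\ge1$, and put $p=(\log m-(\log m)^{2/3})/(h\mu m)$. For large $m$ there are a general kernel $K$, disjoint finite sets $G,\Omega\subset X$ and a marginal $\rho_X$ on $G\cup\Omega$ with the following properties.

(i) $|G|\asymp m/\log^4m$, and each point of $G$ has mass $p$.

(ii) For each $T\subset G$ with $|T|\le J$ there is $\rho_T\in\mathcal P_K(h,R)$ with marginal $\rho_X$. Its regression function $f_T$ equals $-h$ on $T$ and $h$ on $G\setminus T$.

(iii) On $\Omega$ we have $h\le f_T\le h'$, where $h'<1$ does not depend on $m$. Uniformly in $|T|<J$ and $i\in G\setminus T$,
$$\int_\Omega(f_{T\cup\{i\}}-f_T)^2\,d\rho_X=o(1/m).$$

**Proof.** Put $a=(1+2\sqrt J)^{-1/2}<3/5$, and fix $c$ with $a<c<\min(1,a/h)$. Let $G$ be a group $\mathbb Z_2^d$ of order $n$, where $m/\log^4m\le n<2m/\log^4m$. Denote its characters by $\chi_\xi$, with $\chi_0=1$. There is $\beta:G\to\{-1,1\}$ such that
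$$\beta-a=\sum_\xi b_\xi\chi_\xi,\qquad s:=\max_\xi b_\xi^2\le\frac{4\log n}n .$$
Indeed, choose the values of $\beta$ independently with mean $a$. By Hoeffding's inequality, the bound fails with probability at most $2/n$.

Let $\Omega=\{-1,1\}^G$. For $i,k\in G$ and $\omega,\omega'\in\Omega$, set
$$K(i,k)=\beta(i+k),\qquad K(i,\omega)=K(\omega,i)=\omega_i,\qquad K(\omega,\omega')=c .$$
Identify $G\cup\Omega$ with a subset of $X$. Extend $K$ as $\sum_{q,q'}K(q,q')\eta_q(x)\eta_{q'}(t)$, where the $\eta_q:X\to[0,1]$ are continuous, have disjoint supports and satisfy $\eta_q(q)=1$. This is a general kernel.

For $v\in[-2/5,2/5]^G$, let $\nu[v]$ be the product probability measure on $\Omega$ with means $a+v_i$. Put $v^k=(\beta(i+k)-a)_{i\in G}$. Let $\rho_X$ give mass $p$ to each point of $G$, and let its restriction to $\Omega$ be
$$4p\sum_k\nu[-v^k/4]+10pn\sum_\xi(s-b_\xi^2)\big(\nu[\chi_\xi/4]+\nu[-\chi_\xi/4]\big)+p_0\nu[0].$$
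Here $p_0$ makes the total mass one. It is positive for large $m$, because the other terms have total mass $O(pn\log n)=o(1)$.

For $i\in G$ put $\psi_i=K(i,\cdot)-a$. The contributions of $G$ and of the first sum to $\int\psi_i\,d\rho_X$ cancel, and the other terms contribute zero. So $\int\psi_i\,d\rho_X=0$. Since $K(i,\cdot)=\pm1$ on $G\cup\Omega$, it follows that $\int\psi_i^2\,d\rho_X=1-a^2$.

For $i\ne j$ we use the identity $\sum_kv_i^kv_j^k=n\sum_\xi b_\xi^2\chi_\xi(i+j)$ to get
$$\begin{aligned}\int\psi_i\psi_j\,d\rho_X&=\frac54p\sum_kv_i^kv_j^k+\frac54pn\sum_\xi(s-b_\xi^2)\chi_\xi(i+j)\\&=\frac54pns\sum_\xi\chi_\xi(i+j)=0 .\end{aligned}$$

Define
$$\varphi_T=\frac ha-\frac{2h}{1-a^2}\sum_{i\in T}\psi_i,\qquad f_T=L_K\varphi_T .$$
Orthogonality gives $f_T(i)=h-2h\mathbf 1_T(i)$ on $G$, and
$$\|\varphi_T\|_{2,\rho_X}^2\le\frac{h^2}{a^2}+\frac{4h^2J}{1-a^2}=h^2(1+2\sqrt J)^2\le R^2 .$$
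The functions $\varphi_T$ are uniformly bounded. Hence on $\Omega$,
$$f_T(\omega)=\frac{ch}a+p\sum_k(\omega_k-c)\varphi_T(k)=\frac{ch}a+O(pn).$$
Since $h<ch/a<1$, this proves (ii) and the first part of (iii). Finally,
$$f_{T\cup\{i\}}(\omega)-f_T(\omega)=-\frac{2hp}{1-a^2}\Big(\sum_kv_i^k\psi_k(\omega)+(a-c)nb_0\Big).$$
By orthogonality, the integral of its square over $\Omega$ is at most $Cp^2(n+n^2s)=O(1/(m\log m))$. □

**Proof of Theorems 1.1 and 1.2.**

*Step 1. A basic rule.* Let $\rho\in\mathcal Q(h,\gamma)$. Given $r\ge0$ samples, apply Lemma 2.3 with $f_0\equiv1$, $n=\lfloor r/2\rfloor$ and $n'=r-n$, and output $\operatorname{sgn}g$. This basic rule satisfies
$$E\,d(\operatorname{sgn}g)\le C\,\frac{\log(r+2)}{r+1}.\tag{14}$$

Now let $U$ be a fixed set of mass $u>0$. Draw $n$ samples, and run the basic rule on the $N$ of them that fall in $U$. The distribution conditioned on $x\in U$ belongs to $\mathcal Q(h,\gamma)$. So the expected mass of the part of $U$ where the output differs from $f_c$ is at most
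$$Cu\,E\frac{\log(N+2)}{N+1}=\frac C{n+1}E\log(N'+1)\le\frac{C\log(1+(n+1)u)}{n+1}.\tag{15}$$
Here $N'$ is binomial with parameters $n+1$ and $u$. The final bound also holds when $u=0$.

*Step 2. The upper bound in (5).* Put $n=\lfloor m/\sqrt{\log m}\rfloor$. Split the sample into four blocks, of sizes $n$, $n$, $m-3n$ and $n$. Obtain $f_0$ from the first block by the basic rule. Then obtain $g$ from $f_0$ and the next two blocks by Lemma 2.3. By (11), (14) and Jensen's inequality,
$$E\mathcal L(g)\le\frac Cn+\frac{J\log m+C\log\log m}{m-3n}=\frac{J\log m+O(\sqrt{\log m})}m.\tag{16}$$

Let $\tau=1-1/\log m$ and $U=\{|g|\le\tau\}$. Outside $U$, the final classifier is $\operatorname{sgn}g$. On $U$, it is the basic rule trained on the samples of the fourth block that fall in $U$.

By (10) and (16), the expected excess error outside $U$ is at most $(J+o(1))\log m/(\mu m)$. By (9) and (16), $E\rho_X(U)\le C(\log m)^3/m$. Hence (15) and Jensen's inequality bound the expected excess error on $U$ by
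$$\frac{C\log\log m}n=o\Big(\frac{\log m}m\Big).$$
All estimates are uniform over $\mathcal Q(h,\gamma)$. This proves the upper bound in (5).

If $\gamma>1/3$, then $J=0$, and we define a rule recursively. For $r\ge3$ samples put $n=\lfloor r/3\rfloor$. Obtain $f_0$ by the rule for $n$ samples, apply Lemma 2.3 to fresh samples with $n'=n$, and output $\operatorname{sgn}g$. For $r\le2$ output a constant. Let $A_r$ be $r+1$ times the worst-case expectation of $d$ for this rule. Then $A_r\le3$ for $r\le2$, and (11) gives
$$A_r\le C\log(2+A_{\lfloor r/3\rfloor}).$$
By induction $A_r$ is bounded, which gives the rate $O(1/m)$.

*Step 3. The upper bounds in Theorem 1.1.* The inner product of $L_2(\rho_X)$ is unknown to the learner. We replace it by an empirical one, as in the landmark construction of [12]. Since $\gamma(1+2\sqrt{J+1})>1$, we can fix $0<\varepsilon<h$ such that $\gamma'=(h-\varepsilon)/(R+\varepsilon)$ has $J(\gamma')=J$.

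Let $\tilde\varphi=\varphi\mathbf 1_{\{|\varphi|\le2R^2/\varepsilon\}}$. Then $|L_K\tilde\varphi-f_\rho|\le\varepsilon/2$. Using the first $n_0=\lceil\sqrt m\rceil$ inputs, put
$$\Phi(x)=n_0^{-1/2}(K(x,x_i))_{i\le n_0},\qquad\vartheta=n_0^{-1/2}(\tilde\varphi(x_i))_{i\le n_0}.$$
The map $\Phi$ is known to the learner and takes values in the unit ball. We apply Hoeffding's inequality to $\|\vartheta\|^2$, and to $\langle\vartheta,\Phi(x)\rangle$ for each $x$. Fubini's theorem and Markov's inequality then show that, for large $m$, with probability at least $1-m^{-2}$,
$$\|\vartheta\|\le R+\varepsilon,\qquad\rho_X\{|\langle\vartheta,\Phi\rangle-f_\rho|>\varepsilon\}\le m^{-3}.$$

On this event, condition $\rho$ on the complement of the exceptional set. The law of $(\Phi(x),y)$ then belongs to $\mathcal Q(h,\gamma')$, and its Bayes rule composed with $\Phi$ is $f_c$. The conditioning changes the law of the remaining sample by at most $m^{-2}$ in total variation, and any excess error by at most $m^{-3}$. Applying Step 2 to the remaining $m-n_0$ samples proves both upper bounds, uniformly in $K$.

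*Step 4. The lower bounds.* We may assume $J\ge1$. We use the example of Lemma 2.4 and the strong converse argument of Wolfowitz [13].

Choose disjoint sets $G_1,\dots,G_J\subset G$, each of size $N=\lfloor|G|/J\rfloor$. Let $T$ contain one uniformly random point from each, chosen independently. Fix a learning rule and an index $j$, and condition on $T'=T\setminus G_j$. Let $P_*$ be the joint law of the sample and the rule's randomization under $\rho_{T'}$. For $i\in G_j$, let $P_i$ be the corresponding law under $\rho_{T'\cup\{i\}}$.

The log-likelihood ratio $Z_i=\log(dP_i/dP_*)$ is a sum of $m$ independent terms. A sample at $i$ contributes $-\mu y$, and the other samples in $G$ contribute zero. At a point of $\Omega$, the mean and the second moment of the contribution are at most $C(f_{T'\cup\{i\}}-f_{T'})^2$, because the label probabilities are bounded away from zero. By Lemma 2.4(iii), under $P_i$ we have
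$$EZ_i=mph\mu+o(1)=\log m-(\log m)^{2/3}+o(1),\qquad\operatorname{Var}Z_i=O(\log m).$$
Since $\log(N/\log m)=\log m-O(\log\log m)$, Chebyshev's inequality gives $P_i\{e^{Z_i}>N/\log m\}=o(1)$, uniformly in $i$ and $T'$.

Let $B_i$ be the event that the output classifier equals $-1$ at $i$ and $+1$ on the rest of $G_j$. These events are disjoint, so
$$\frac1N\sum_{i\in G_j}P_i(B_i)\le o(1)+\frac1{\log m}\sum_{i\in G_j}P_*(B_i)=o(1).$$
Thus, with probability $1-o(1)$, the output differs from the Bayes rule at some point of $G_j$. This costs at least $hp$. Summing over $j$, the expected excess error averaged over $T$ is at least
$$(1-o(1))Jhp=(J-o(1))\frac{\log m}{\mu m}.$$
This completes the proof of (4).

For (5), take $R=h/\gamma$ and map $x\in G\cup\Omega$ to $K(x,\cdot)$. These vectors lie in the unit ball of the finite-dimensional space $L_2(\rho_X)$, which we embed in $\ell_2$. The vector $\varphi_T/R$ gives margin $\gamma$. Replace the regression function $f_T$ by $h\operatorname{sgn}f_T$. The preceding argument applies unchanged, except that $\Omega$ now contributes nothing to $Z_i$. So the lower bound in (5) holds even with $|f_\rho|=h$. □

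## 3 Applications to coefficient regularized classification

We now measure the classifier $\operatorname{sgn}f_z$ of [1] against the limit (4).

**Theorem 3.1.** Fix $0<h<1$ and $R\ge h$. In (1) take
$$\lambda=\frac{\log m}{(1-\varepsilon)^2h\mu m},\qquad\varepsilon=(\log m)^{-1/4}.$$
Then, uniformly over general kernels $K$ and $\rho\in\mathcal P_K(h,R)$,
$$E\,e(\operatorname{sgn}f_z)\le\Big(\frac{R^2}{4h^2}+o(1)\Big)\frac{\log m}{\mu m}.\tag{17}$$

By Theorem 1.1, the order in (17) is optimal whenever $R\ge3h$. In that range the constant exceeds the optimal one by a factor $1+O(h/R)$. The choice of $\lambda$ does not require knowledge of $R$.

**Proof of Theorem 3.1.** Put $\Lambda=\lambda m^2$, and take $m$ so large that $\Lambda\ge m+1$. Write $f_z=f_\rho-b+\zeta$, where $f_\rho-b$ is the output of (1) for the noiseless labels $f_\rho(x_i)$.

We bound $b$ by exchangeability, as is done for ridge regression in [14]. Here a center has to be removed as well as an observation. Let $n=m+1$ and add an independent input $x_n$. Put $\mathbf K=(K(x_i,x_j))_{i,j\le n}$ and $A=\mathbf K^2+\Lambda I$. Let $\mathbf f$ and $\boldsymbol\varphi$ be the vectors of values of $f_\rho$ and $\varphi$ at the $n$ inputs.

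Write $\mathbf f=\mathbf K\boldsymbol\varphi/n+q$, so that
$$q_i=\frac1n\sum_j\big(f_\rho(x_i)-K(x_i,x_j)\varphi(x_j)\big).$$
Given $x_i$, the terms with $j\ne i$ are independent and centered, with variance at most $R^2$. The term $j=i$ has second moment at most $4R^2$. Hence $E\|q\|_2^2\le4R^2$. Also $E\|\boldsymbol\varphi\|_2^2\le nR^2$.

The minimizer of $\|\mathbf f-\mathbf K\alpha\|_2^2+\Lambda\|\alpha\|_2^2$ is $\alpha=A^{-1}\mathbf K\mathbf f$, with residual $r=\Lambda A^{-1}\mathbf f$. We have $\|A^{-1}\mathbf K\|\le1/(2\sqrt\Lambda)$, while $\Lambda A^{-1}$ and $A^{-1}\mathbf K^2$ are contractions. Exchangeability therefore gives
$$(Er_n^2)^{1/2}\le\frac{R\sqrt\lambda}2+\frac{2R}{\sqrt m},\qquad(nE\alpha_n^2)^{1/2}\le\frac{2R}{\sqrt m}.$$

Imposing the constraint that the last coefficient vanish changes the minimizer by $-\alpha_nA^{-1}\mathbf e_n/(A^{-1})_{nn}$, where $\mathbf e_n$ is the last coordinate vector. Now
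$$|(\mathbf KA^{-1})_{nn}|\le\frac{\sqrt n}\Lambda,\qquad(A^{-1})_{nn}\ge\frac1{A_{nn}}\ge\frac1{\Lambda+n}.$$
So the new residual $r'$ satisfies $|r_n'-r_n|\le2\sqrt n\,|\alpha_n|$.

Removing the last observation from the constrained problem produces the fit $f_\rho-b$. By the Sherman–Morrison formula, $r'_n=(1-H)b(x_n)$, where the leverage $H$ of that observation satisfies $0\le H\le m/\Lambda$. Since $\lambda m\to\infty$,
$$E\|b\|_{2,\rho_X}^2\le\Big(\frac{R\sqrt\lambda/2+6R/\sqrt m}{1-1/(\lambda m)}\Big)^2=(1+o(1))\frac{\lambda R^2}4.\tag{18}$$

Next, $\zeta(x)=\sum_{i\le m}w_i(x)(y_i-f_\rho(x_i))$, where
$$w(x)=\mathbf K_m(\mathbf K_m^2+\Lambda I)^{-1}(K(x,x_i))_{i\le m}$$
and $\mathbf K_m$ is the kernel matrix of the sample. Thus $\|w(x)\|_2^2\le1/(4\lambda m)$.

The Kearns–Saul inequality [15,16] states that a variable $y\in\{-1,1\}$ with mean $a$, $0<|a|<1$, satisfies
$$Ee^{t(y-a)}\le\exp\Big(t^2|a|\Big/\log\frac{1+|a|}{1-|a|}\Big),\qquad t\in\mathbb R .$$
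The right side decreases in $|a|$. So for $|a|\ge h$ the left side is at most $e^{t^2h/\mu}$, and this is trivial if $|a|=1$. Conditionally on the inputs, Chernoff's bound gives
$$\mathrm{Prob}\{|\zeta(x)|\ge t\}\le2\exp(-t^2\mu\lambda m/h).\tag{19}$$

If $\operatorname{sgn}f_z(x)\ne f_c(x)$, then $|b(x)|+|\zeta(x)|\ge|f_\rho(x)|$. There are three cases.

- If $|b|\le\varepsilon h$, an error requires $|\zeta|\ge(1-\varepsilon)h$. By (19) its probability is at most $2/m$.
- If $\varepsilon h<|b|\le(1-\varepsilon)|f_\rho|$, an error requires $|\zeta|\ge\varepsilon h$. Its probability is at most $2m^{-\varepsilon^2}\le2m^{-\varepsilon^2}b^2/(\varepsilon h)^2$.
- If $|b|>(1-\varepsilon)|f_\rho|$, the cost $|f_\rho|$ of an error is at most $b^2/((1-\varepsilon)^2h)$.

Since $|f_\rho|\le1$, integration gives
$$E\,e(\operatorname{sgn}f_z)\le\frac2m+\Big(\frac1{(1-\varepsilon)^2h}+\frac{2m^{-\varepsilon^2}}{\varepsilon^2h^2}\Big)E\|b\|_{2,\rho_X}^2 .$$
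The factor in parentheses tends to $1/h$, and (17) follows from (18). □

## 4 Conclusion

Under the source condition (2) and the noise condition (3), the best kernel-independent bound on the expected excess error is $(J+o(1))\log m/(\mu m)$. The integer $J$ counts the small exceptional regions that a function satisfying (2) can hide in independent locations. Each such region costs asymptotically $\log m/(\mu m)$. Scheme (1) attains the optimal order for $R\ge3h$, and the ratio of its constant to the optimal one tends to one as $R/h\to\infty$.

The results are asymptotic for fixed $h$ and $R$, and the extremal kernel and distribution depend on $m$. They do not exclude faster rates with constants that depend on a particular kernel. The rule attaining (4) uses $h$ and $R$, and we make no claim that it is computationally efficient.
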